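# A Short Convergence Proof for Approximate Dual Dynamic Programming

Claude

*Autonomous unpublished manuscript*

Approximate dual dynamic programming (ADDP), due to Löhndorf, Wozabal and Minner, solves $T$-stage stochastic linear programs driven by a finite Markov chain. It discards hyperplanes that improve the value function approximation by at most $\varepsilon$. We give a short proof that, with probability one, ADDP settles after finitely many iterations on a policy that is optimal if $\varepsilon=0$ and loses at most $\varepsilon(T-1)$ otherwise. The proof combines a pigeonhole argument with a telescoping sum. It treats all $\varepsilon\ge0$ at once, allows arbitrary supergradients, and needs no structural property of the true value function. We assume solvable stage problems, independent sampling, a fixed rule for choosing among multiple solutions, and a discarding test that is applied to the approximation from which the policy is computed. The last two conditions are implicit in the original proof. Examples show that the result fails without either of them, and in particular under a literal reading of the original pseudocode.

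*Key words:* Stochastic Programming, Markov Decision Processes, Dual Dynamic Programming, Finite Convergence

## 1. Introduction

The operator of a hydro storage system must weigh the revenue from releasing water today against the uncertain value of keeping it. Stochastic dual dynamic programming (SDDP) estimates this value by hyperplanes computed along simulated trajectories (Pereira and Pinto 1991). Löhndorf et al. (2013), henceforth LWM, adapt the method to Markovian prices and inflows. Their algorithm, ADDP, stores a sampled reservoir state only if the approximation there can be improved by more than $\varepsilon$. Their main theorem, Proposition 3, concerns the linear relaxation of the storage problem. It asserts finite convergence, optimality for $\varepsilon=0$, and a loss of at most $\varepsilon(T-1)$ for $\varepsilon>0$. The same bound is used to justify discarding cuts in current software (Wozabal 2026).

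Two strategies for proving convergence of such methods are established. The first yields exact finite convergence for linear problems, and its shortest versions known to us are those of Philpott and Guan (2008) and Shapiro (2011). One restricts the solver to basic dual solutions and shows, stage by stage, that only finitely many hyperplanes can be generated. A second induction shows that the final approximation agrees with the true value function along the policy. LWM follow this route, citing a lemma of Philpott and Guan, and add a third induction for $\varepsilon>0$. The second strategy uses compactness or Lipschitz estimates (Girardeau et al. 2015, Lan 2022, Forcier and Leclère 2023, Leclère 2026). It reaches nonlinear problems, but gives asymptotic convergence or a prescribed positive accuracy rather than exact finite convergence.

Our proof counts neither hyperplanes nor dual solutions. Once the later stages have stopped changing, two accepted reservoir states cannot make the same constraints tight, so acceptance must stop. After that, every state visited by the policy is within the tolerance, and one telescoping sum gives both the upper bound and the loss. This removes the enumeration of dual vertices, the inductive comparison with the true value function, and the separate treatment of $\varepsilon>0$. It also accommodates two features of ADDP: any supergradient may be selected, and all hyperplanes are recomputed in each iteration, so that the approximations need not be monotone.

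The ingredients have precedents. Proposition 1 below is a standard fact about faces of polyhedra. A related count, of one cut per face of a dual polyhedron, is used for Benders decomposition in arXiv:2612.32874 (Appendix A.2). Proposition 2 is the telescoping argument of Efroni et al. (2019, Lemma 2), which Leclère (2026, Lemma 3.2) brought to SDDP. The sampling step is the one used by Philpott and Guan and by LWM. Our contribution is to combine these into a self-contained proof of the whole theorem.

One correction to the original is unavoidable. The pseudocode of LWM tests one approximation and computes decisions from another, while their proof treats the two as interchangeable. We prove the theorem for both ways of making them agree, and we show that it is false for the mixed version.

Section 2 states the model. Section 3 describes the algorithm and contains the entire proof. Section 4 gives the counterexamples, and Section 5 concludes.

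## 2. Model Formulation

### 2.1. Assumptions

The environmental state $S_t$, $t=1,\dots,T$, follows a Markov chain on finite sets $\mathcal S_t$, with $S_1$ given. The price scenarios $s_t$ are uniform on $\{1,\dots,K\}$ and independent of each other and of the chain. The pair $(S_t,s_t)$ determines the prices of day $t$.

Reservoir states lie in a polytope $\mathcal R$, and $R_0$ is given. After observing $(S_t,s_t)$, the operator chooses a decision $x_t$ and a new reservoir state $R_t$ such that
$$(R_{t-1},x_t,R_t)\in\Pi_t(S_t),$$
where $\Pi_t(S_t)\subseteq\mathcal R\times\mathbb R^d\times\mathcal R$ is a polyhedron. The profit $C_t=C_t(S_t,s_t,x_t)$ is linear in $x_t$ and bounded on $\Pi_t(S_t)$. Every $R_{t-1}\in\mathcal R$ admits a feasible decision. The discount factor is $\gamma\in(0,1]$, and the terminal value $\bar V_T(S,\cdot)$ is a minimum of finitely many affine functions.

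The relaxed problem of LWM has this form. Its on/off variables are continuous and its price response is zero, so day-ahead and intraday volumes enter the profit and the energy balance only through their sum. Nothing is lost by bidding zero and trading after prices are known. Idling all machines and spilling excess water is always feasible, and machine capacities bound the profit.

### 2.2. Markov Decision Process

A policy $\sigma$ chooses feasible decisions from the observations made so far. Its value from day $t$ on, and the optimal value, are
$$V_t^\sigma(S,R)=\mathbb E^\sigma\Big[\sum_{k=t}^T\gamma^{k-t}C_k+\gamma^{T-t+1}\bar V_T(S_T,R_T)\Big],\qquad V_t(S,R)=\sup_\sigma V_t^\sigma(S,R),\tag{1}$$
where the process starts from $S_t=S$ and $R_{t-1}=R$.

## 3. Solution Methods

### 3.1. Approximate Value Function

Let $W_t(S,\cdot)$, $t<T$, be approximate post-decision value functions, each a minimum of finitely many affine functions, and let $W_T=\bar V_T$. They define the linear programs
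$$q_t(S,s,R)=\max\big\{C_t(S,s,x)+\gamma W_t(S,R') : (R,x,R')\in\Pi_t(S)\big\},\tag{2}$$
which are feasible and bounded. Let $\pi$ be a policy that always takes an optimal solution of (2). Define
$$Q_t(S,R)=\frac1K\sum_{s=1}^K q_t(S,s,R),\qquad e_t(S,R)=W_t(S,R)-\sum_{S'\in\mathcal S_{t+1}}\mathbb P(S'|S)\,Q_{t+1}(S',R),\tag{3}$$
where the *residual* $e_t$ is defined for $t<T$. An affine function $H$ *supports* $Q_t(S,\cdot)$ at $R$ if $H\ge Q_t(S,\cdot)$ on $\mathcal R$ and $H(R)=Q_t(S,R)$. Any optimal dual solutions of the programs (2) supply such a hyperplane.

Fix $t$, $S$ and $W_t$. Writing the $K$ programs (2) side by side, with auxiliary variables for $W_t$, gives
$$Q_t(S,R)=\max\{c^\top y:(R,y)\in Z\}.$$
Here $Z$ is a polyhedron given by a fixed finite list of inequalities, which includes those of $\mathcal R$. For each $R\in\mathcal R$, fix any maximizer $y(R)$. The *pattern* of $R$ is the set of inequalities that are tight at $(R,y(R))$. There are finitely many patterns.

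**PROPOSITION 1.** *If $R$ and $R'$ have the same pattern, then every hyperplane $H$ that supports $Q_t(S,\cdot)$ at $R$ also supports it at $R'$.*

*Proof.* Put $z=(R,y(R))$ and $z'=(R',y(R'))$. The affine function $f(r,y)=H(r)-c^\top y$ is nonnegative on $Z$ and vanishes at $z$. For small $\delta>0$, the point $z+\delta(z-z')$ lies in $Z$, because the inequalities that are tight at $z$ stay tight and the others have slack. Hence $0\le f(z+\delta(z-z'))=-\delta f(z')$. Thus $f(z')=0$, that is, $H(R')=Q_t(S,R')$. $\square$

**PROPOSITION 2.** *For every policy $\sigma$ started from $S_t=S$ and $R_{t-1}=R$,*
$$Q_t(S,R)-V_t^\sigma(S,R)\ \ge\ \mathbb E^\sigma\Big[\sum_{k=t}^{T-1}\gamma^{k-t+1}e_k(S_k,R_k)\Big],\tag{4}$$
*with equality for $\sigma=\pi$.*

*Proof.* Write $q_k=q_k(S_k,s_k,R_{k-1})$. By (2), $q_k\ge C_k+\gamma W_k(S_k,R_k)$, with equality under $\pi$. For $k<T$, definition (3) says that $W_k(S_k,R_k)$ equals $e_k(S_k,R_k)$ plus the expectation of $q_{k+1}$ given the first $k$ days. Therefore
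$$\mathbb E\,q_k\ge\mathbb E[C_k+\gamma e_k]+\gamma\,\mathbb E\,q_{k+1}\quad(k<T),\qquad \mathbb E\,q_T\ge\mathbb E[C_T+\gamma\bar V_T],$$
again with equality under $\pi$. Multiply by $\gamma^{k-t}$, add over $k=t,\dots,T$, and use $\mathbb E\,q_t=Q_t(S,R)$. $\square$

### 3.2. Approximate Dual Dynamic Programming

Figure 1 shows the algorithm. For each $t<T$, it stores a finite set $\mathcal M_t$ of end-of-day reservoir states.

> **Input:** $S_1$, $R_0$, $\varepsilon\ge0$, arbitrary initial $W_1,\dots,W_{T-1}$, and empty sets $\mathcal M_t$. Repeat both passes indefinitely.
>
> **Forward pass.** Draw a path $(S_t,s_t)_{t\le T}$ from the model, independently of earlier paths. Follow $\pi$ along it, and record the reservoir states $\hat R_1,\dots,\hat R_{T-1}$.
>
> **Backward pass.** For $t=T-1,\dots,1$:
> 1. Using the current $W_{t+1}$, compute for all $r\in\mathcal M_t\cup\{\hat R_t\}$ and $S'\in\mathcal S_{t+1}$ a hyperplane $H_r(S',\cdot)$ that supports $Q_{t+1}(S',\cdot)$ at $r$.
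> 2. Test $\hat R_t$ against the hyperplanes of $\mathcal M_t$. If it is accepted, add it to $\mathcal M_t$.
> 3. Rebuild $W_t$ from the hyperplanes of $\mathcal M_t$.

**Figure 1** The ADDP algorithm

Steps 2 and 3 may take either of two forms. In both, a minimum over the empty set is $+\infty$, so the first point is always accepted.

*Post-decision form.* Use equation (16) of LWM,
$$W_t(S,R)=\min_{r\in\mathcal M_t}\sum_{S'}\mathbb P(S'|S)\,H_r(S',R),\tag{5}$$
and accept $\hat R_t$ if and only if this function has residual $e_t(S,\hat R_t)>\varepsilon$ for some $S\in\mathcal S_t$.

*Pre-decision form.* Use test (18) of LWM, which accepts $\hat R_t$ if and only if
$$\min_{r\in\mathcal M_t}H_r(S',\hat R_t)>Q_{t+1}(S',\hat R_t)+\varepsilon\quad\text{for some }S'\in\mathcal S_{t+1},\tag{6}$$
and let $W_t(S,R)=\sum_{S'}\mathbb P(S'|S)\min_{r\in\mathcal M_t}H_r(S',R)$ be the expectation of the tested functions.

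Three facts are immediate in either form, and the proof uses nothing else about these steps.

- **(a)** After each backward pass, $e_t\ge0$ on $\mathcal S_t\times\mathcal R$, since every $H_r(S',\cdot)$ lies above $Q_{t+1}(S',\cdot)$.
- **(b)** If some $r\in\mathcal M_t$ has $H_r(S',\hat R_t)=Q_{t+1}(S',\hat R_t)$ for all $S'$, then $\hat R_t$ is rejected.
- **(c)** If $\hat R_t$ is rejected, then $e_t(S,\hat R_t)\le\varepsilon$ for all $S$.

Where a solution of (2) or a supporting hyperplane is not unique, it is chosen by an arbitrary *fixed rule*: the same problem always receives the same answer. In particular, the function $W_t$ built in Step 3 is determined by $\mathcal M_t,\dots,\mathcal M_{T-1}$.

**PROPOSITION 3.** *Let $\varepsilon\ge0$. Under the assumptions of Section 2.1, run ADDP in either form with a fixed selection rule. With probability one, the sets $\mathcal M_t$, the functions $W_t$ and the policy stop changing after finitely many iterations. The final policy $\pi^\varepsilon$ and the final functions $Q_t$ satisfy*
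$$V_t^{\pi^\varepsilon}(S,R)\ \le\ V_t(S,R)\ \le\ Q_t(S,R)\ \le\ V_t^{\pi^\varepsilon}(S,R)+\varepsilon(T-t)\tag{7}$$
*at every state $(S_t,R_{t-1})=(S,R)$ that $\pi^\varepsilon$ reaches with positive probability. In particular, from $(S_1,R_0)$ the policy $\pi^0$ is optimal, and $\pi^\varepsilon$ loses at most $\varepsilon(T-1)$.*

*Proof.* Suppose that some stage accepts infinitely many points, and let $t$ be the last such stage. From some iteration on, $W_{t+1}$ is fixed. So are the functions $Q_{t+1}(S',\cdot)$, their patterns, and the hyperplanes chosen at any given point. By the pigeonhole principle, two points accepted thereafter, first $r$ and later $r'$, have the same pattern for every $S'\in\mathcal S_{t+1}$. Proposition 1 gives $H_r(S',r')=Q_{t+1}(S',r')$ for all $S'$. By (b), $r'$ is rejected, a contradiction. Hence acceptance stops, and the functions $W_t$ and the policy $\pi^\varepsilon$ are fixed from then on.

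There are finitely many paths, and they are drawn independently. With probability one, each path of positive probability is therefore drawn infinitely often. On this event, every pair $(S_k,R_k)$, $k<T$, that $\pi^\varepsilon$ can reach occurs in a forward pass after the last acceptance. The point $R_k$ is then rejected, so $e_k(S_k,R_k)\le\varepsilon$ by (c).

Now apply (4). For any $\sigma$, its right-hand side is nonnegative by (a), which gives $V_t\le Q_t$. For $\sigma=\pi^\varepsilon$ started at a reachable state, (4) is an equality whose right-hand side has $T-t$ terms, each at most $\varepsilon$. This gives the last inequality of (7). The first holds by the definition of $V_t$. $\square$

The proof also applies if stored hyperplanes are kept instead of recomputed, as in ordinary SDDP. The functions $Q_t$ then decrease from one backward pass to the next, so (a) remains true. The pigeonhole argument only involves hyperplanes computed after $W_{t+1}$ has become fixed.

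## 4. Examples

Both examples have $T=2$, $\gamma=1$ and $\bar V_2=0$. There is one reservoir, with $\mathcal R=[0,4]$ and $R_0=4$, and there is no pump and no inflow. The turbine converts up to one unit of water per hour into the same amount of energy. On day 1 the price is 1 in every hour, so keeping $R$ units earns $4-R$.

On day 2 the price is zero except during peak hours, when it is 4. State $A$ has one peak hour and state $B$ has three. Thus
$$Q_2(A,R)=4\min\{R,1\},\qquad Q_2(B,R)=4\min\{R,3\}.$$

### 4.1. Acceptance Test

Read literally, the pseudocode of LWM combines approximation (5) with test (6). Their proof passes from one to the other in the sentence following their inequality (20). This step needs (c), which can fail because a minimum of averages may exceed the average of the minima.

Let $A$ and $B$ be equally likely. Keeping $R=3$ is optimal and yields 9. Run the mixed version with $0\le\varepsilon<1$ and a constant initial $W_1$.

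1. The first forward pass keeps $R=0$. This point is accepted, with the hyperplane $4R$ in both states.
2. The second pass keeps $R=4$. This point is accepted, with the constant hyperplanes 4 and 12. Now (5) gives $W_1(R)=\min\{4R,8\}$.
3. The third pass keeps $R=2$. The minima in (6) are $\min\{8,4\}=Q_2(A,2)$ and $\min\{8,12\}=Q_2(B,2)$, so the point is rejected.

Nothing changes afterwards. The policy earns $2+(4+8)/2=8$, and its loss of 1 exceeds $\varepsilon(T-1)$. Scaling the prices gives a counterexample for any $\varepsilon$. Finite termination and the bound $V_t\le Q_t$ remain valid for the mixed version, since they use only (a) and (b).

Equation (17) of LWM, which defines the tested function, is printed with a sum over the very state that is its argument. In (6) we have read this sum as a misprint. One could instead sum both sides over the states and accept when $\min_r\sum_{S'}(H_r-Q_2)(S',\hat R_1)>\varepsilon$, and likewise at every stage of a general problem. The summands are nonnegative, so (a)–(c) then hold with (5), and Proposition 3 applies.

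### 4.2. Selection Rule

Let state $B$ occur with certainty, so that the two forms of ADDP coincide. Keeping $R=3$ is optimal and yields 13. Start from $W_1=Q_2(B,\cdot)$, so that the first stored point is 3. Both $4R$ and the constant 12 support $Q_2(B,\cdot)$ there.

Suppose that Step 1 alternates between these two hyperplanes. Under $W_1(R)=4R$, the forward pass keeps $R=4$. The recomputed hyperplane 12 is exact at 4, so the point is rejected. Under $W_1=12$, the forward pass keeps $R=0$. The recomputed hyperplane $4R$ is exact at 0, so this point is rejected too. The policy values alternate between 12 and 4 forever, even for $\varepsilon=0$. Some consistency in the selection is therefore necessary when hyperplanes are recomputed.

## 5. Conclusion

For linear stage problems on a finite Markov chain, finite convergence of ADDP and the bound $\varepsilon(T-1)$ follow from two observations. A stage whose linear programs have stopped changing accepts at most one point per combination of tight constraints, and the gap between the upper bound and the policy value is the expected discounted sum of residuals. The result requires a fixed selection rule and a test that matches the approximation used by the policy. Like the original theorem, it gives no useful bound on the number of iterations. For such bounds at positive accuracy under stagewise independence, see Lan (2022) and Leclère (2026).
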